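# A Greedy Proof of the Subdegeneracy Condition for the Connectedness of Clash-free Timetables

Claude

*Autonomous unpublished manuscript*

## Abstract

Mühlenthaler and Wanka showed that two $k$-colorings of a graph that agree on a vertex set $F$ are joined by Kempe-exchanges that leave $F$ untouched, provided that $k$ exceeds the subdegeneracy of the graph relative to $F$. This gives a sufficient condition for the connectedness of clash-free timetables under timeslot availability requirements. We give a simpler proof. At the first vertex where two colorings disagree, we rank the two colors involved last and complete both colorings greedily. The completions differ by one Kempe-exchange. The argument needs only a vertex ordering along which coloring never gets stuck, and it works for arbitrary color lists that admit such an ordering.

## 1 Introduction

A university timetable places events in timeslots so that conflicting events are kept apart. Many heuristics first construct such a *clash-free* timetable and then improve it by Kempe-exchanges, which move a group of events between two timeslots without creating a clash. A heuristic of this kind can only find timetables that are reachable from its starting point. One therefore wants conditions under which all timetables are reachable from each other.

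In graph terms, the question is whether the reconfiguration graph of the colorings of the conflict graph is connected. Deciding whether two given $k$-colorings are joined by Kempe-exchanges is PSPACE-complete for each $k\ge 3$ [2]. Las Vergnas and Meyniel [8] showed that they always are if $k$ exceeds the degeneracy. The standard proof deletes a vertex of small degree, obtains a sequence of exchanges by induction, and repairs this sequence exchange by exchange when the vertex is put back; see [9] and [1, Lemma 1.1]. Cranston and Mahmoud [5, Lemma 1 and Corollary 2] carried this proof over to list colorings; see also [4, Lemma 6].

Lists arise in timetabling because an event may be barred from some timeslots. To handle such requirements, Mühlenthaler and Wanka [10] fixed the colors on a vertex set $F$ and introduced the *subdegeneracy* relative to $F$. Their main theorem [10, Theorem 4] says that any number of colors above the subdegeneracy suffices to connect two colorings that agree on $F$, without recoloring $F$. They prove it by analyzing an algorithmic version of the repair argument. The shortest route we know from the existing literature is to delete $F$, remove its colors from the lists of its neighbors, and run the repair argument in the form of [5].

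We prove the theorem without repairing any sequence. Our proof rests on one observation: a greedy coloring that uses two colors $a$ and $b$ only as a last resort places all other colors without regard to which vertices have $a$ and which have $b$. We need not examine how a Kempe-component meets a vertex, or count colors to free that vertex from the component. Vertex degrees serve only to ensure that greedy coloring does not get stuck.

Several ingredients have precedents. Bousquet and Heinrich [3, Lemma 8] color greedily with selected colors ranked last, in their work on single-vertex recoloring with at least one more color. Bonamy, Delecroix and Legrand-Duchesne [1, Section 2] use induction on the position of the first disagreement. Cranston and Mahmoud [5, Lemma 8] extend a coloring vertex by vertex so that a prescribed exchange stays possible. The step we have not found in earlier work is the comparison of two greedy runs, which produces the exchange directly.

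Section 2 fixes the notation, and Section 3 contains the proof. Section 4 records the resulting algorithm and compares the argument with the earlier one.

## 2 Background

### 2.1 The University Timetabling Problem

An instance has timeslots $1,\dots,p$ and a *conflict graph* $G$ whose vertices are the events. Each event $v$ has a set $\alpha(v)\subseteq\{1,\dots,p\}$ of *available* timeslots. A timetable is *clash-free* if adjacent events receive different timeslots. As in [10], timetables that differ only in their rooms are identified, and room requirements are not considered.

### 2.2 Vertex Coloring

All graphs are finite and simple, and all colorings are proper. Given a finite list $L(v)$ of colors for each vertex, an *$L$-coloring* is a coloring $c$ with $c(v)\in L(v)$ for all $v$. If every list is $\{1,\dots,k\}$, we speak of a *$k$-coloring*. The *class* of a color is the set of vertices that have it. The clash-free timetables that respect availability are exactly the $\alpha$-colorings of $G$.

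### 2.3 The Vertex Coloring Reconfiguration Problem

A *Kempe-component* of a coloring is a component of the subgraph induced by the classes of two colors $a\ne b$. A *Kempe-exchange* swaps $a$ and $b$ on one such component. Let $\mathcal K(G,L)$ be the graph whose nodes are the $L$-colorings of $G$, two being adjacent if they differ by one Kempe-exchange. Two $L$-colorings are *connected* if they lie in the same component of $\mathcal K(G,L)$.

The only fact about Kempe-exchanges that we need is folklore. For ordinary colorings it underlies the algorithm of Wang, Swendsen and Kotecký [12] and the algebraic approach of Ohsugi and Tsuchiya [11].

**Proposition 1.** *Two $L$-colorings $d,d'$ are connected if every color other than $a$ and $b$ has the same class in both.*

*Proof.* Let $D$ be the set of vertices on which $d$ and $d'$ differ, so that $\{d(x),d'(x)\}=\{a,b\}$ for $x\in D$. If $x\in D$ has a neighbor $y$ with $d(y)\in\{a,b\}$, then $d(y)=d'(x)\ne d'(y)$, so $y\in D$. Hence the components of $G[D]$ are Kempe-components of $d$. Exchange them one at a time. Throughout, each vertex $x$ has color $d(x)$ or $d'(x)$, and both are in $L(x)$. ∎

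## 3 The Connectedness of Clash-free Timetables

### 3.1 Greedy completions

Fix an ordering $v_1,\dots,v_n$ of $V(G)$. Given an $L$-coloring of $G[v_1,\dots,v_{j-1}]$, call a color *free* at $v_j$ if it belongs to $L(v_j)$ and no earlier neighbor of $v_j$ has it. The following term is taken from Freuder [7].

**Definition 1.** The ordering is *backtrack-free* for $L$ if, for every $j$, every $L$-coloring of $G[v_1,\dots,v_{j-1}]$ leaves a free color at $v_j$.

**Theorem 1.** *If $G$ has a backtrack-free ordering for $L$, then any two $L$-colorings of $G$ are connected.*

*Proof.* Suppose not. Choose $L$-colorings $c,c'$ that are not connected and whose first disagreement, at $v_i$ say, is as late as possible. Let $a=c(v_i)$ and $b=c'(v_i)$, and rank the colors with $a$ and $b$ last. In each of $c$ and $c'$, erase the colors of $v_{i+1},\dots,v_n$ and give these vertices, in order, their first free color. Since the ordering is backtrack-free, this yields $L$-colorings $d$ and $d'$, respectively.

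Every color other than $a$ and $b$ has the same class in $d$ and $d'$. Indeed, this holds on $v_1,\dots,v_i$. If it holds on the vertices before $v_j$, where $j>i$, then the same colors outside $\{a,b\}$ are free at $v_j$ in both runs. Both runs take the first of these or, if there is none, a color from $\{a,b\}$.

By Proposition 1, $d$ and $d'$ are connected. The colorings $c$ and $d$ agree on $v_1,\dots,v_i$, so they are connected by the choice of $i$. The same holds for $d'$ and $c'$. Thus $c$ and $c'$ are connected, a contradiction. ∎

### 3.2 Connectedness with fixed colors

We recall the definition from [10]. Let $F\subseteq V(G)$ and $\overline F=V(G)\setminus F$. Let $S'$ be the set of orderings of $V(G)$ with the following property:

$$
\text{if } v\in\overline F \text{ has an earlier neighbor in } \overline F, \text{ then all neighbors of } v \text{ in } F \text{ precede } v. \tag{1}
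$$

Write $\operatorname{pred}(v,\sigma)$ for the number of neighbors of $v$ that precede it in the ordering $\sigma$.

**Definition 2 (Subdegeneracy [10]).** With an empty maximum read as $0$,

$$
\operatorname{subdeg}(F,G)=\min_{\sigma\in S'}\ \max_{v\in\overline F}\ \operatorname{pred}(v,\sigma).
$$

**Theorem 2 ([10, Theorem 4]).** *Let $k\ge\operatorname{subdeg}(F,G)+1$, and let $c,c'$ be $k$-colorings of $G$ that agree on $F$. Then some sequence of Kempe-exchanges turns $c$ into $c'$ so that every coloring along the way*

1. *agrees with $c$ on $F$, and*
2. *uses only the colors $1,\dots,k$.*

*Proof.* Put $L(w)=\{c(w)\}$ for $w\in F$ and $L(v)=\{1,\dots,k\}$ for $v\in\overline F$. Take an ordering $\sigma\in S'$ that attains the subdegeneracy, and move $F$ to the front. By Theorem 1, it suffices to show that the new ordering is backtrack-free for $L$.

Consider a vertex $v$ and an $L$-coloring of the vertices before it. If all earlier neighbors of $v$ lie in $F$, then $c(v)$ is free at $v$. Otherwise $v\in\overline F$, and by (1) its neighbors in $F$ already preceded it in $\sigma$. So $v$ still has $\operatorname{pred}(v,\sigma)<k$ earlier neighbors, and some color is free. ∎

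This completes the proof of the main theorem. In [10] it is worded as a guarantee for the repair algorithm used to prove it. Here Algorithm 1 below takes the place of that algorithm, with the same two guarantees.

The application to timetables in [10] uses the standard encoding of lists by a clique [6]. Let $H_G$ consist of the conflict graph $G$, a clique on new vertices $q_1,\dots,q_p$, and the edges $vq_j$ for all events $v$ and timeslots $j\notin\alpha(v)$.

**Corollary 1 ([10, Corollary 2]).** *Let $F\subseteq V(H_G)$ be such that $p$-colorings of $H_G$ that agree on $q_1,\dots,q_p$ also agree on $F$. If $p>\operatorname{subdeg}(F,H_G)$, then any two clash-free timetables that respect availability are connected in $\mathcal K(G,\alpha)$.*

*Proof.* Extend both timetables to $H_G$ by giving each $q_j$ the color $j$. The extensions agree on $F$, so Theorem 2 joins them by a sequence of $p$-colorings of $H_G$. Each coloring $e$ in the sequence defines an $\alpha$-coloring of $G$: put $v$ in timeslot $j$ when $e(v)=e(q_j)$. The first and last of these are the given timetables. An exchange of the colors $e(q_i)$ and $e(q_j)$ affects no timeslot other than $i$ and $j$. So consecutive timetables are connected by Proposition 1. ∎

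## 4 Results

The proof of Theorem 1 is constructive. Read as a recursion, it is the following procedure.

> **Algorithm 1:** $\mathrm{Connect}(c,c')$
>
> *Input:* $L$-colorings $c,c'$ and a backtrack-free ordering $v_1,\dots,v_n$.
>
> *Output:* a list of Kempe-exchanges leading from $c$ to $c'$ in $\mathcal K(G,L)$.
>
> 1. If $c=c'$, return the empty list.
> 2. Find the first vertex $v_i$ on which they differ. Rank $a=c(v_i)$ and $b=c'(v_i)$ last.
> 3. Complete the restrictions of $c$ and $c'$ to $v_1,\dots,v_i$ greedily, obtaining $d$ and $d'$.
> 4. Return $\mathrm{Connect}(c,d)$, then the exchange of $a$ and $b$ at $v_i$, then $\mathrm{Connect}(d',c')$.

**Proposition 2.** *Algorithm 1 is correct. If $c$ and $c'$ agree outside the last $m$ vertices, it returns at most $2^m-1$ exchanges.*

*Proof.* Let $D$ be the set on which $d$ and $d'$ differ. Its first vertex is $v_i$. Every other vertex of $D$ has an earlier neighbor in $D$, since otherwise both runs would give it the same color. So $G[D]$ is connected, and the proof of Proposition 1 turns $d$ into $d'$ by the single exchange in step 4. The arguments of each recursive call agree outside the last $m-1$ vertices. Induction on $m$ gives correctness and the bound $2(2^{m-1}-1)+1=2^m-1$. ∎

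In Theorem 2, at most $2^{|\overline F|}-1$ exchanges are therefore needed. The repair argument gives the same recurrence, since each vertex put back can double the sequence and add one more exchange.

The difference lies in what has to be checked. For each exchange in the inherited sequence, the repair argument of [5] asks whether the restored vertex lies in the Kempe-component, whether its list contains both colors, and whether it has one or several neighbors in the component. In the bad cases, a degree count supplies a spare color and an extra recoloring is inserted. A final step corrects the color of the restored vertex. The proof of Theorem 1 replaces these steps by the single invariant that two greedy runs agree outside $\{a,b\}$.

The earlier degree conditions follow at once, because a vertex with fewer earlier neighbors than listed colors always has a free color.

**Corollary 2 ([5, 8]).** *If $V(G)$ can be ordered so that each vertex $v$ has fewer than $|L(v)|$ earlier neighbors, then any two $L$-colorings are connected. In particular, any two $k$-colorings of a graph of degeneracy less than $k$ are connected.*

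The hypothesis of Theorem 1 is strictly weaker than that of Corollary 2. For $k,t\ge2$, take the complete $k$-partite graph with parts of size $t$, and let all lists be $\{1,\dots,k\}$. The last vertex of any ordering has $(k-1)t\ge k$ earlier neighbors. Yet an ordering that begins with one vertex from each part is backtrack-free: these $k$ vertices receive distinct colors, and each later vertex can and must repeat the color of its part.

## 5 Conclusions

The subdegeneracy theorem of Mühlenthaler and Wanka follows from comparing two greedy completions. The same argument connects all list colorings of any instance with a backtrack-free ordering, and so also gives the degeneracy theorem and its list version.

Our bound on the number of exchanges remains exponential. The argument does not settle whether polynomially many suffice under the degeneracy condition, a question raised in [1]. It also does not cover room requirements, which can be violated by the exchanges in Proposition 1.

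## References

Statement numbers for [1], [3], [4], [5] and [10] refer to the arXiv versions.

[1] M. Bonamy, V. Delecroix and C. Legrand-Duchesne. Kempe changes in degenerate graphs. *European Journal of Combinatorics* 119 (2024), 103802. arXiv:2112.02313.

[2] M. Bonamy, M. Heinrich, T. Ito, Y. Kobayashi, H. Mizuta, M. Mühlenthaler, A. Suzuki and K. Wasa. Diameter of colorings under Kempe changes. *Theoretical Computer Science* 838 (2020), 45–57.

[3] N. Bousquet and M. Heinrich. A polynomial version of Cereceda's conjecture. *Journal of Combinatorial Theory, Series B* 155 (2022), 1–16. arXiv:1903.05619.

[4] D. W. Cranston. Kempe equivalent list edge-colorings of planar graphs. *Discrete Mathematics* 346 (2023), 113180. arXiv:2110.06191.

[5] D. W. Cranston and R. Mahmoud. Kempe equivalent list colorings. *Combinatorica* 44 (2024), 125–153. arXiv:2112.07439.

[6] D. de Werra. An introduction to timetabling. *European Journal of Operational Research* 19 (1985), 151–162.

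[7] E. C. Freuder. A sufficient condition for backtrack-free search. *Journal of the ACM* 29 (1982), 24–32.

[8] M. Las Vergnas and H. Meyniel. Kempe classes and the Hadwiger conjecture. *Journal of Combinatorial Theory, Series B* 31 (1981), 95–104.

[9] B. Mohar. Kempe equivalence of colorings. In *Graph Theory in Paris*, Trends in Mathematics, Birkhäuser, 2006, 287–297.

[10] M. Mühlenthaler and R. Wanka. On the connectedness of clash-free timetables. arXiv:1507.02805, 2015.

[11] H. Ohsugi and A. Tsuchiya. Examining Kempe equivalence via commutative algebra. arXiv:2401.06027, 2024.

[12] J.-S. Wang, R. H. Swendsen and R. Kotecký. Antiferromagnetic Potts models. *Physical Review Letters* 63 (1989), 109–112.
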